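# Renewal of Reducts in a Growing Decision Table

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithm TWI-SQUEEZE finds a reduct of a decision table, and its incremental version renews the reduct when new objects arrive. This paper asks how many renewals are unavoidable over the whole life of a table with $t$ condition attributes.

With knowledge of the future, $t$ renewals suffice, while any deterministic algorithm can be forced to make $2^t-1$. If TWI-SQUEEZE uses one random attribute order, its worst-case expected number is exactly $\sum_{k\ge1}\binom tk/k!$, about $e^{2\sqrt t}$. The best randomized algorithm makes $(1+o(1))\,t\ln t$.

The main result concerns algorithms that, like TWI-SQUEEZE, only test whether attribute sets can be removed. With polynomially many tests per batch of data, the optimal number of renewals is $\exp(t^{1/3+o(1)})$. It is attained by a new algorithm, POOL-SQUEEZE. The trade-off with larger numbers of tests is determined up to a logarithmic factor in the exponent. The lower bound still holds when tests also return demarcation information, the size of the positive region and conditional entropy.

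## 1. Introduction

A reduct of a decision table is an irreducible set of condition attributes that classifies the objects as well as the full set does (Pawlak, 1991). He (2004) proposed algorithm TWI-SQUEEZE, which finds a reduct in two scans. Section 4.1 of that paper gives an incremental version and studies the cost of one renewal. Section 7.6 suggests varying the attribute order.

A renewal has a price beyond its computing time, since the rules and classifiers built on the old reduct must be rebuilt. A table usually has many reducts, and some last much longer than others. So it is natural to ask: *how many times must the reduct change while the table grows, and how hard must one search to keep this number small?* I have not found this question in the literature. The nearest works fall into three classes.

The first class studies single updates. It includes incremental reduction that tries to inherit old attributes (Yin et al., 2014), maintenance of keys (Abedjan et al., 2014), and dynamic algorithms for maximal independent sets and set covers (Censor-Hillel et al., 2016; Gupta et al., 2017). Bounds per update give totals that grow with the number of updates. The bounds sought here depend on $t$ alone.

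The second class stabilizes a choice by randomization (Littlestone & Warmuth, 1994; A. Kalai & Vempala, 2005). The bound of Beier et al. (2007) on Pareto optima implies $O(t^2)$ renewals for the lightest reduct under random attribute weights. Finding that reduct is NP-hard.

The third class restricts access to the data. Karp et al. (1988) studied the test used below, and bounded the parallel rounds needed to find one solution by $O(\sqrt t)$ from above and roughly $t^{1/3}$ from below. I borrow their ideas of testing prefixes of random orders and of hiding a random structure from the tests. Their bounds do not apply here, since our tests are fully adaptive and the cost is the number of changes. Assos et al. (2023) and Kozachinskiy and Steifer (2023) study a related price of oracle access, for mistakes in online learning.

The plan is as follows. Section 2 gives the concepts and states the main theorem. Section 3 analyzes TWI-SQUEEZE under a random order, and section 4 treats unrestricted algorithms. Sections 5 and 6 give the two halves of the main theorem. Section 7 compares the algorithms, and section 8 concludes. The two longer proofs are in Appendices A and B.

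## 2. Keep a Reduct in a Growing Table

### 2.1 Basic Concepts

Let $KS=(U,C\cup D)$ be a decision table with condition attributes $C=\{C_1,\dots,C_t\}$. A *relative demarcation* is a pair of objects that have different decisions and differ under some condition attribute. Any such attribute *offers* the demarcation.

**Definition 1:** A set $I\subseteq C$ is *removable* if every relative demarcation is offered by an attribute outside $I$. A *reduct* is the complement of an inclusion-maximal removable set.

**Definition 2:** A *history* is a finite sequence of tables $KS_0,\dots,KS_T$, where $KS_0$ has one object and each later table adds a batch of objects. Let $K_s$ be the family of removable sets at *stage* $s$. The *lifetime* of $I$ is the last $s$ with $I\in K_s$.

Each $K_s$ contains $\emptyset$ and is closed under subsets, and $2^C=K_0\supseteq K_1\supseteq\cdots\supseteq K_T$. In particular, a maximal removable set stays maximal for as long as it stays removable.

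An algorithm must output a reduct at every stage without seeing later stages. I say that it *holds* the complementary removable set. A *renewal* is a stage at which the output changes. For randomized algorithms, the history is fixed before the coins are tossed.

Table 1 is a small example in which the objects arrive one by one.

| Stage | $C_1$ | $C_2$ | $C_3$ | $D$ | Reducts |
|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 | $\emptyset$ |
| 1 | 1 | 1 | 1 | 1 | $\{C_1\},\{C_2\},\{C_3\}$ |
| 2 | 0 | 1 | 1 | 1 | $\{C_2\},\{C_3\}$ |
| 3 | 0 | 0 | 1 | 1 | $\{C_3\}$ |

Table 1: A small history

Choosing $\{C_3\}$ at stage 1 costs one renewal in all, and unlucky choices cost three. Nothing at stage 1 shows which choice is right.

### 2.2 Two Extremes

**Proposition 1:** Every chain $2^C=K_0\supseteq\cdots\supseteq K_T\ni\emptyset$ of families closed under subsets comes from a history of consistent binary tables.

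**Proof:** Start with an object $o$ whose values and decision are all 0. When a set $e$ leaves the family, add the object with value 1 on $e$, value 0 elsewhere, and decision 1. Call it *the object of $e$*. A set is removable exactly when it contains no set that has left, that is, when it is still in the family. ■

From now on I describe histories by their chains.

**Proposition 2:** If the history is known in advance, $t$ renewals suffice. Every deterministic algorithm makes $2^t-1$ renewals on some history.

**Proof:** Take a maximal set of $K_T$, enlarge it to a maximal set of $K_{T-1}$, and continue backward. These sets are nested, so they change at most $t$ times. For the second claim, delete from the family at each stage just the set that the algorithm holds, until only $\emptyset$ remains. ■

### 2.3 Tests and the Main Theorem

**Definition 3:** A *test* asks whether a chosen set is removable at a chosen present or past stage. Consider randomized algorithms that see the data only through tests and make at most $Q$ tests per stage. $R(t,Q)$ is the infimum, over these algorithms, of the worst-case expected number of renewals.

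TWI-SQUEEZE can be expressed with $t$ tests. Its first scan drops the attributes that add no relative demarcation to those on their right. Its second scan drops an attribute if the retained attributes on its left and the survivors on its right offer all relative demarcations. The survivors to the right of any position offer the same relative demarcations as all the attributes there. Hence the output is given by the following rule.

> Start with $I=\emptyset$. For each attribute $a$ from left to right, add $a$ to $I$ if $I\cup\{a\}$ is removable. Return $C\setminus I$.

**Theorem 1:** Let $t$ be sufficiently large, let $3t\le Q\le 2^{t/\ln^2t}$, and put
$$\kappa=\min\left\{t^{1/3},\ \sqrt{t/\ln Q}\right\}.$$
Then
$$2^{\kappa/3-2}\ \le\ R(t,Q)\ \le\ t^{O(\kappa)}.$$
Moreover, $R(t,3t)\le\exp\left(O(t^{1/3}\ln^{2/3}t)\right)$.

Thus the answer is $\exp(t^{1/3+o(1)})$ for every budget from $3t$ to $\exp(t^{1/3})$ tests per stage. The upper bounds are proved in section 5 and the lower bound in section 6.

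## 3. Shuffle the Attributes

The simplest remedy for Proposition 2 is to draw one uniformly random attribute order and run TWI-SQUEEZE with it at every stage. Call this *shuffled TWI-SQUEEZE*.

**Proposition 3:** The maximum over all histories of its expected number of renewals is exactly
$$\sum_{k=1}^{t}\binom tk\frac1{k!}.$$

**Proof:** Count the *periods* of constant output, which exceed the renewals by one. Define
$$f(0)=1,\qquad f(n)=f(n-1)+\frac1n\sum_{j=1}^{n}f(n-j).$$
I claim that any decreasing chain on $n$ attributes, whatever its first family, gives at most $f(n)$ periods in expectation.

Rank the attributes by increasing lifetime. Let $v$ be leftmost in the random order, so that its rank $j$ is uniform. While $\{v\}$ is removable, the rule takes $v$ and continues on the chain of families $\{J\not\ni v:J\cup\{v\}\in K_s\}$, which has $n-1$ attributes. Afterwards, no attribute of rank at most $j$ is removable, so the rule acts on the other $n-j$. In each part the remaining order is uniform. The claim follows by induction.

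For equality, use the *counter*
$$K_s=\Big\{I:\sum_{C_i\in I}2^{t-i}\le 2^t-1-s\Big\},\qquad 0\le s<2^t .$$
If $v=C_i$, the first part is the counter on the other attributes, with some stages repeated. The second part is the counter on $C_{i+1},\dots,C_t$. The output changes between the parts, so the expected number of periods is $f(t)$.

For a fixed order, the same recursion counts its increasing subsequences, including the empty one, according to whether they omit or begin with $v$. So the number of periods equals the number of increasing subsequences. Each $k$-set is increasing with probability $1/k!$, which gives the formula. ■

**Remark 1:** The sum is asymptotic to $e^{2\sqrt t}/(2\sqrt{\pi e}\,t^{1/4})$ (Lifschitz & Pittel, 1981). The ranking argument is that of the Random-Facet pivoting rule (G. Kalai, 1992; Matoušek et al., 1996). The same recurrence and sum describe the randomized counter of Friedmann et al. (2014).

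The counter uses $2^t$ objects, but shuffling is also poor on small tables.

**Proposition 4:** For every $c$ and infinitely many $t$, some history with $t^{O(1)}$ objects makes shuffled TWI-SQUEEZE renew $\Omega(t^c)$ times in expectation.

**Proof:** Fix an integer $g\ge\max\{4,6c\}$. Split the counter on $gk$ attributes into $k$ blocks of $g$ consecutive attributes. Replace each attribute of block $i$ by $w_i$ identical columns, where $w_1=1$ and $w_{i+1}=\lceil(1+4/g)w_i\rceil$. Then $t=\Theta((1+4/g)^k)$, and there are $2^{gk}=t^{O(1)}$ objects.

The rule drops every column that has a copy on its right. It therefore acts on the original attributes in the order of their last copies. A choice of one attribute from each block is increasing in this order with probability
$$\prod_{i=1}^k\frac{w_i}{w_1+\dots+w_i}\ge\Big(\frac4{g+4}\Big)^k\ge\Big(\frac2g\Big)^k .$$
There are $g^k$ choices, so the expected number of periods is at least $2^k=\Omega(t^{g/6})$. ■

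## 4. Favor the Short Reducts

If computation is free, much less is needed. The idea is exponential weighting: hold each reduct with a probability that falls geometrically with its length.

**Proposition 5:** Some randomized algorithm makes at most $t\ln t+t\ln\ln t+O(t)$ expected renewals on every history. Every randomized algorithm, even one that reads the whole table, makes at least $t\ln t-t$ expected renewals on some history of $1+t(t+1)/2$ objects arriving singly.

**Proof:** Let $t\ge3$, $\varepsilon=1/\ln t$ and $z=t/\varepsilon$. Give each $I\subseteq C$ the weight $z^{|I|}$ and an independent exponential random variable with that rate. Always hold the maximal removable set whose variable is smallest.

The choice depends only on the current family, so inserting intermediate families cannot lower the number of renewals. We may thus assume that each stage deletes one maximal set $I$, of weight $w$. The other maximal sets stay maximal. The new ones have the form $I\setminus\{a\}$, so their total weight $w'$ is at most $\varepsilon w$.

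Let $Z$ and $Z'=Z-w+w'$ be the total weights of the maximal sets before and after. A renewal requires that the smallest variable among the old and new maximal sets belongs to $I$ or to a new set. This has probability
$$\frac{w+w'}{Z+w'}\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{Z-Z'}{Z}\le\frac{1+\varepsilon}{1-\varepsilon}\ln\frac Z{Z'} .$$
The total weight starts at $z^t$ and never falls below 1. Summing gives $\frac{1+\varepsilon}{1-\varepsilon}\,t\ln z$, as claimed.

For the lower bound, repeat the pattern of Table 1 in rounds $j=t,\dots,1$. Before round $j$ the only reduct is a set $S$ of size $t-j$. Let $e_j=C\setminus S$, and obtain $e_{i-1}$ from $e_i$ by deleting a uniformly random element. Add the objects of $e_j,\dots,e_1$ in turn.

After $e_i$ arrives, the reducts are the sets $S\cup\{a\}$ with $a\in e_i$. The first object forces a renewal, and $e_{i-1}$ forces one with probability $1/i$. So round $j$ costs at least $1+\frac12+\dots+\frac1j\ge\ln j$ in expectation. The total is at least $\ln t!\ge t\ln t-t$, and some fixed history costs at least this average. ■

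## 5. Squeeze with a Pool of Orders

### 5.1 The Underlying Thought

Shuffled TWI-SQUEEZE commits itself to one attribute at a time, and whenever a commitment fails, all later ones are made again. The new algorithm settles about $\sqrt{\lambda t}$ attributes with each commitment. To do so it searches a pool of $2^\lambda$ orders, where $1\le\lambda\le t$ is an integer parameter.

**Definition 4:** A *frame* opened at stage $s_0$ is a pair $(X,V)$ of disjoint attribute sets such that $X\in K_{s_0}$, and $X\cup\{a\}\notin K_{s_0}$ for all $a\notin X\cup V$. It is *live* from $s_0$ through the lifetime of $X$.

Here $X$ is tentatively removed and $V$ is undecided. If $V=\emptyset$, then $X$ is maximal while the frame is live. Otherwise put
$$n=|V|,\qquad \Delta=\left\lceil\tfrac12\min\{n,\sqrt{\lambda n}\}\right\rceil .$$
For an order $\pi=(\pi_1,\dots,\pi_n)$ of $V$ and $0\le j\le\Delta$, let
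$$X_j=X\cup\{\pi_1,\dots,\pi_j\},\qquad B_j(s)=\{a\in V: a\in X_j\ \text{or}\ X_j\cup\{a\}\notin K_s\}.$$
So $B_j(s)$ consists of the attributes that are settled by committing to $X_j$.

**Definition 5:** The *index* of $\pi$ at stage $s$ is the least $j$ with $|B_j(s)|\ge\Delta$. The set $X_j$ for this $j$ is the *proposal* of $\pi$. The order is *sound* at $s$ if its proposal is in $K_s$. It is *perfect* if it is sound at every stage at which the frame is live.

The index exists because $|B_j(s)|\ge j$. It never increases, because $B_j(s)$ grows with $s$. The key point is that soundness at all stages together costs only one condition per position of the order.

**Proposition 6:** For any history and frame, a uniformly random order is perfect with probability at least $2^{-\lambda}$.

**Proof:** Reveal $\pi$ from the left. Given $\pi_1,\dots,\pi_j$ with $j<\Delta$, let $\sigma_j$ be the last live stage with $|B_j(\sigma_j)|<\Delta$. If this stage exists, require $\pi_{j+1}\notin B_j(\sigma_j)$. The requirement holds with conditional probability at least $1-(\Delta-1)/n$.

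Suppose all requirements hold, and let $j$ be the index at a live stage $s$. If $j=0$, the proposal is $X\in K_s$. Otherwise $|B_{j-1}(s)|<\Delta$, so $s\le\sigma_{j-1}$ and $X_j\in K_{\sigma_{j-1}}\subseteq K_s$. Hence $\pi$ is perfect.

We have $(\Delta-1)/n\le\frac12$ and $\Delta(\Delta-1)\le2(\Delta-1)^2\le\lambda n/2$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, the probability is at least $4^{-\Delta(\Delta-1)/n}\ge2^{-\lambda}$. ■

### 5.2 Algorithm POOL-SQUEEZE

The algorithm keeps a stack of frames, each a child of the one below it. The root is $(\emptyset,C)$, which is always live. Each frame has its own pool of orders, initially empty.

**Algorithm CHILD** (frame $(X,V)$, stage $s$)

Step 1. Compute the index at $s$ of every order in the pool, and discard the unsound orders.

Step 2. If the pool is empty, fill it with $2^\lambda$ independent uniformly random orders and go to Step 1.

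Step 3. Give an order of index $j$ the weight $2^j$, and choose an order with probability proportional to its weight.

Step 4. For this order and its index $j$, push the frame $(X_j,\,V\setminus B_j(s))$.

**Algorithm UPDATE** (stage $s$)

Step 1. Pop the frames that are not live at $s$.

Step 2. While the top frame has $V\ne\emptyset$, run CHILD on it.

Step 3. Return the set $X$ of the top frame.

An UPDATE may need more than $Q$ tests. It is therefore spread over several stages, and all its tests refer to the stage at which it began. TWI-SQUEEZE supplies the reducts in the meantime.

**Algorithm POOL-SQUEEZE** (initially *idle* and holding $C$; at each stage $s\ge1$)

Step 1. If idle, test the held set. If it is still removable, keep it and end the stage. If it is not, become *busy*.

Step 2. If no UPDATE is running, start UPDATE($s$). Advance the running UPDATE until it returns or has used $Q-t-2$ tests in this stage.

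Step 3. If it has returned $X$, test $X$ at stage $s$. If $X$ is removable, hold it, become idle and end the stage.

Step 4. Output the reduct of TWI-SQUEEZE for stage $s$, and stay busy.

### 5.3 Complexity of Algorithm POOL-SQUEEZE

**Proposition 7:** Let $t\ge2$, $Q\ge3t$ and $L=4\sqrt{t/\lambda}+\log_2\lambda+1$. POOL-SQUEEZE always outputs a reduct and makes at most $Q$ tests per stage. Its expected number of renewals on any history is
$$O\left((24t)^L\left(1+t^22^\lambda/Q\right)\right).$$

The proof is in Appendix A.

Taking $\lambda=\lceil t^{1/3}\ln^{2/3}t\rceil$ gives $\exp(O(t^{1/3}\ln^{2/3}t))$ for every $Q\ge3t$. This is $t^{O(\kappa)}$ when $\ln Q\le t^{1/3}$.

For larger $Q$ in the range of Theorem 1, take $\lambda=\lfloor\log_2Q\rfloor$. Then $\kappa=\sqrt{t/\ln Q}\ge\ln t$, so $L=O(\kappa)$ and the bound is again $t^{O(\kappa)}$. This proves the upper bounds of Theorem 1.

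## 6. Hide the Lasting Reducts

### 6.1 A History That Defeats All Searches

By Proposition 2, lasting reducts exist in every long history. I now build a history in which tests do not find a reduct that survives even one more stage.

Fix an integer $1\le d\le t/2$, and put $b=\lfloor t/(2d)\rfloor$ and $h=db\le t/2$. A *mask* is a subset of $C$ of size $t-b$. A fixed set of size $k\le h$ lies in a uniformly random mask with probability
$$q_k=\prod_{i=0}^{k-1}\frac{t-b-i}{t-i},$$
and each factor is at most $1-b/t$.

For $0\le j<d$, fix a family $W_j$ of at most $\lceil t/q_{jb}\rceil$ masks such that every set of size $jb$ lies in one of them. Such a family exists: that many random masks miss a given set with probability at most $e^{-t}$, and there are at most $2^t$ sets.

For each binary word $u$ of length $j<d$, let $W_u$ be the image of $W_j$ under its own independent uniformly random permutation of $C$. Say that $u$ *covers* $I$ if $I$ lies in a mask of $W_u$. Two properties follow.

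**(a)** The word $u$ covers every set of size at most $jb$.

**(b)** It covers a fixed set of size at least $(j+1)b$ with probability at most
$$\lceil t/q_{jb}\rceil\,q_{(j+1)b}\le(t+1)e^{-b^2/t}=:\delta .$$

Build a word $w(I)$ of length $d$ from the left: after the prefix $u$, write 1 if $u$ covers $I$, and 0 otherwise. Read words of length $d$ as binary integers, with the leftmost bit most significant. For $0\le x<2^d$, define
$$K_{x+1}=\{I:\ |I|\le h,\ w(I)\ge x\}.$$

If $J\subseteq I$, every word that covers $I$ covers $J$. Looking at the first differing bit shows that $w(J)\ge w(I)$. Also $w(\emptyset)=2^d-1$. So by Proposition 1 these families form a history.

The thought is that the lasting sets lie in masks that have not yet come into force. A small set passes the test anyway, by (a), and so tells nothing about those masks. A large set almost never falls into them, by (b).

**Proposition 8:** Suppose $2^{d+1}(Q+1)\,d\,\delta\le1$. Then every algorithm with at most $Q$ tests per stage renews at all $2^d$ stages of this random history with probability at least $1/2$.

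The proof is in Appendix B.

In the range of Theorem 1, take $d=\lfloor\kappa/3\rfloor$. For large $t$ we have $d\ge1$ and
$$\frac{b^2}{t}\ge\frac{t}{5d^2}\ge1.8\max\{t^{1/3},\ln Q\},$$
while
$$\ln\left(2^{d+1}(Q+1)\,d\,(t+1)\right)\le\tfrac14t^{1/3}+\ln Q .$$
So Proposition 8 applies. By averaging, some fixed history costs at least $2^{d-1}\ge2^{\kappa/3-2}$ expected renewals. This completes the proof of Theorem 1.

### 6.2 Heuristic Information

Section 5.2 of He (2004) discusses three kinds of heuristic information for choosing attributes. None of them avoids the lower bound.

**Proposition 9:** The lower bound of Theorem 1 still holds if a test of $I$ also returns, for the attribute set $C\setminus I$, the number of relative demarcations it offers, the size of its positive region, and the conditional entropy of the decision.

**Proof:** Realize the same chain with other tables. At stage $s$, use $m_s(e)$ copies of the object of $e$. Each copy writes its own nonzero symbol in place of 1, so no object is repeated. Put $\beta_s=(s+1)t$, let $m_s(I)=0$ for $I\in K_s$, and let
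$$m_s(I)=\beta_s^{|I|}-\sum_{e\subsetneq I}m_s(e)\qquad\text{for } I\notin K_s .$$
Then $\sum_{e\subseteq I}m_s(e)$ is 0 for removable $I$, and $\beta_s^{|I|}$ otherwise.

Let $I\notin K_s$, and assume by induction on size that $m_s(e)\ge0$ for $e\subsetneq I$. Each such $e$ lies in some $I\setminus\{a\}$, so the subtracted sum is at most $t\beta_s^{|I|-1}$. Hence
$$\beta_{s-1}^{|I|}\le\beta_s^{|I|-1}(\beta_s-t)\le m_s(I)\le\beta_s^{|I|}.$$
The multiplicities of nonremovable sets are thus positive and never decrease with $s$. So these tables form a history with the given chain.

At stage $s\ge1$ there are $\beta_s^t$ objects of decision 1. After $I$ is removed, either 0 or $\beta_s^{|I|}$ of them are indiscernible from $o$, according to the outcome of the plain test. Every other class has a single decision. All three quantities can therefore be computed from $s$, $|I|$ and that outcome. ■

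## 7. Compare the Renewals of Various Algorithms

| Algorithm | Access to the data | Worst-case (expected) renewals |
|---|---|---|
| Any deterministic | unrestricted | at least $2^t-1$ |
| Shuffled TWI-SQUEEZE | $t$ tests per stage | $\exp((2+o(1))\sqrt t)$ |
| POOL-SQUEEZE | $3t$ tests per stage | $\exp(O(t^{1/3}\ln^{2/3}t))$ |
| Any randomized | up to $\exp(t^{1/3})$ tests per stage | $\exp(\Omega(t^{1/3}))$ |
| Best randomized | unrestricted | $(1+o(1))\,t\ln t$ |
| With foresight | the whole history | at most $t$ |

Table 2: Comparison of renewal bounds

The bounds for randomized algorithms assume that the data do not react to the reducts chosen. If they do, the argument of Proposition 2 forces $2^t-1$ renewals on every algorithm. POOL-SQUEEZE also pays in memory, since each frame stores up to $2^\lambda$ orders.

The lower bound of Theorem 1 uses exponentially large batches. It does not cover algorithms that inspect individual objects.

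## 8. Conclusions

A growing table needs only about $t\ln t$ renewals, but this rate cannot be reached with polynomially many tests per batch, even with the usual heuristic information. For such algorithms the optimum is $\exp(t^{1/3+o(1)})$. Shuffling the attributes of TWI-SQUEEZE does not attain it, and a pool of orders does.

Two problems remain open. One is the logarithmic factor between the exponents in Theorem 1. The other is whether an algorithm that reads the objects, in time polynomial in the size of the table, can achieve $t^{O(1)}$ renewals.

## Appendix A: Soundness and Cost of POOL-SQUEEZE

This appendix proves Proposition 7. Fix the history. If it ends during an UPDATE, imagine that this UPDATE is completed.

**Theorem A1:** Every output is a reduct, at most $Q$ tests are made per stage, and every frame has depth at most $L$, the root having depth 0.

**Proof:** The pair pushed by CHILD is a frame. Indeed, $X_j\in K_s$ by soundness. An attribute $a$ outside the new pair lies either outside $X\cup V$ or in $B_j(s)\setminus X_j$, and in both cases $X_j\cup\{a\}\notin K_s$.

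So UPDATE($s$) returns a maximal set of $K_s$. If this set passes the test in Step 3 of POOL-SQUEEZE, it is still maximal. A stage uses at most $1+(Q-t-2)+1+t=Q$ tests.

A child has at most $n-\Delta$ undecided attributes. If $n>\lambda$, then $n-\Delta\le(\sqrt n-\sqrt\lambda/4)^2$, so this case occurs at most $4\sqrt{t/\lambda}$ times along the stack. If $n\le\lambda$, then $n-\Delta=\lfloor n/2\rfloor$, so this case occurs at most $\log_2\lambda+1$ times. ■

**Theorem A2:** Conditional on everything up to its opening, a frame draws at most 2 pools and has at most $24t$ children in expectation.

**Proof:** By Proposition 6, a fresh pool contains a perfect order with probability at least $1-1/e>1/2$. Such a pool is never emptied. So the expected number of pools is at most 2.

Consider one pool. The weight of an order never increases, a discarded order having weight 0. The total weight is at most $2^{\lambda+\Delta}$, and it is at least 1 whenever a choice is made.

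Call a choice *good* if at least half of the weight belongs to orders whose current proposals have lifetime at most that of the chosen proposal. Lifetimes are fixed by the history. Sorting the orders by these lifetimes shows that, whatever happened earlier, a choice is good with probability at least $1/2$.

A further UPDATE starts only when the set last returned is no longer removable. Hence CHILD is run again on the same frame only after its child has been popped, that is, after the chosen proposal has expired. By then every proposal with no greater lifetime has expired too. Each order that made such a proposal now has a smaller index or is unsound, so its weight has at least halved.

After a good choice, the total weight at the next choice is therefore at most $3/4$ of its former value. So one pool yields at most
$$1+\frac{\lambda+\Delta}{\log_2(4/3)}\le3(\lambda+\Delta)$$
good choices. Its expected number of choices, conditional on its being drawn, is at most twice this. Summing over the pools gives $12(\lambda+\Delta)\le24t$. ■

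**Proof of Proposition 7:** Let $F$ be the number of frames ever opened. By Theorem A2, the expected number at depth $i$ is at most $(24t)^i$. By Theorem A1, $\mathbb E F\le2(24t)^L$.

Every UPDATE and every run of CHILD opens a frame, so there are at most $F$ of each. Step 1 of CHILD is executed once per run and once more per pool drawn, hence at most $3\,\mathbb EF$ times in expectation. It uses at most $2^\lambda(t+1)^2$ tests. Step 1 of UPDATE uses at most $t$ tests. So all UPDATEs together use at most $4\cdot2^\lambda(t+1)^2\,\mathbb EF$ tests in expectation.

A renewal occurs only at a stage that reaches Step 2 of POOL-SQUEEZE. Such a stage either finishes an UPDATE or spends $Q-t-2\ge Q/3$ tests on one. The expected number of renewals is thus at most
$$\mathbb EF\cdot\left(1+12\cdot2^\lambda(t+1)^2/Q\right).\qquad ■$$

## Appendix B: Why Tests Do Not Find a Lasting Reduct

This appendix proves Proposition 8. Call stage $x+1$ *phase* $x$, and regard $x$ as a word of length $d$.

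**Definition B1:** A word $u$ of length less than $d$ is *disclosed* in phase $x$ if the word $u10\cdots0$ of length $d$ is at most $x$. The word $w_x(I)$ is built like $w(I)$, except that 0 is always written after an undisclosed prefix.

A disclosed word stays disclosed in later phases. A proper prefix of $x$ is disclosed exactly when it is followed by 1 in $x$. The word $w_x(I)$ depends only on $I$ and the families $W_u$ of disclosed words.

**Definition B2:** A set $I$ is *lucky* in phase $x$ if it is covered by some prefix $u$ of $x$ that is followed by 0 in $x$ and satisfies $|I|\ge(|u|+1)b$.

**Theorem B1:** A maximal set of $K_{x+1}$ that is still removable at the next stage is lucky in phase $x$.

**Proof:** First, every maximal set has size $h$. Let $I\in K_{x+1}$ with $|I|<h$. For each prefix $u$ followed by 1 in $w(I)$, choose a mask of $W_u$ containing $I$. The intersection of these at most $d$ masks (taken as $C$ if there are none) has size at least $t-db\ge h$. Choose $a\notin I$ in it.

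The set $I\cup\{a\}$ is covered by those same prefixes, and by no word that fails to cover $I$. So $w(I\cup\{a\})=w(I)$, and $I$ is not maximal.

Now let $I$ be maximal with $w(I)>x$, and let $u$ be the longest common prefix of $w(I)$ and $x$. Then $u$ covers $I$ and is followed by 0 in $x$. Also $|I|=db\ge(|u|+1)b$. ■

**Theorem B2:** If $I$ is not lucky in phase $x$, then $w_x(I)=\min\{w(I),x\}$.

**Proof:** If $w(I)\le x$, every 1 in $w(I)$ follows a disclosed prefix, so $w_x(I)=w(I)$.

If $w(I)>x$, let $u$ be their longest common prefix. It covers $I$ and is followed by 0 in $x$. As $I$ is not lucky, $|I|<(|u|+1)b$. By property (a), every word longer than $u$ covers $I$.

The construction of $w_x(I)$ follows $x$ through $u$ and then writes 0. After that it writes 1 exactly at the disclosed prefixes, so it follows $x$ to the end. ■

**Proof of Proposition 8:** Fix the coins of the algorithm. Define an *ideal run* by answering, in phase $x$, a test of $I$ for phase $y\le x$ with "yes" exactly when $|I|\le h$ and $w_x(I)\ge y$. Tests for stage 0 are answered "yes". If the algorithm exceeds its budget or gives no output on these answers, stop the run.

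The sets tested or held in phase $x$ of the ideal run depend only on the families disclosed in that phase. Whether such a set is lucky is decided by at most $d$ undisclosed families, which are independent of the disclosed ones. By property (b), each of these sets is lucky with probability at most $d\delta$.

There are at most $2^d(Q+1)$ such sets over all phases. So with probability at least $1/2$, none of them is lucky.

In that event, Theorem B2 shows that every ideal answer is the true answer. The real run then coincides with the ideal run. By Theorem B1, no set held in a phase survives to the next phase. Stage 1 is also a renewal, because $C\notin K_1$. Hence all $2^d$ stages are renewals. Averaging over the coins completes the proof. ■
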